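# How long uniform input takes to evoke reliable patterns in noisy spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that pattern-forming spiking networks compute reliably only if their input is spatially heterogeneous. We show that random wiring can replace heterogeneous input, and we determine how long this takes. Consider order $N$ neurons with private noise of fixed strength, each receiving order $K$ independently drawn synapses of strength order $1/K$. For trials of length $1\le T\le K^2$ and input chosen independently of the wiring, the variance that the wiring contributes to any fixed readout is at most $O(T/K)$ times its trial-to-trial variance. No stability assumption is needed. For $N^\delta\le K\ll N$ and $T$ a large multiple of $K$, uniform pulse trains attain this bound, up to a constant, in networks of clipped-linear Poisson neurons with a Turing–Hopf instability. Their local rates can then be trained to produce any finite set of targets. The corresponding bound is also attained by weakly noisy leaky integrate-and-fire networks with delayed synapses that fire in volleys.

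---

A recurrent network is a useful reservoir for computation only if its response is rich and repeats across trials. Pyle and Rosenbaum [1] found that distance-dependent connectivity supplies the richness through a Turing–Hopf instability. In their simulations, spatially uniform input evoked a different pattern on each trial, and trained readouts failed. They conjectured that translation symmetry was the cause and concluded that reliable computation needs heterogeneous input.

The symmetry, however, belongs to the connection probabilities, not to the network drawn from them. The wiring biases each spatial Fourier mode by an amount of order $(NK)^{-1/2}$. This bias is smaller than the spiking noise, $N^{-1/2}$, and it vanishes in the mean-field limit. Unlike the noise, it is the same on every trial.

In this letter, we construct uniform inputs that accumulate this bias and amplify it into a reliable macroscopic pattern. We also prove that no input chosen independently of the wiring can do so faster, apart from a constant factor.

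## Results

Place one excitatory (e) and one inhibitory (i) neuron at each of the $N$ sites of a square grid on the unit torus. Neuron $k$ of type $b$ projects to neuron $j$ of type $a$ with probability $p_{jk}=KG_b(x_j-x_k)$, independently over all ordered pairs. Here $G_b$ is a wrapped Gaussian of width $\sigma_b$, normalized to sum to one on the grid. An existing synapse has weight $J_{jk}=w_{ab}/K$, with $w_{ae}>0>w_{ai}$. The limiting mean connectivity has Fourier coefficients
$$\widetilde W(n)=\big[w_{ab}\,e^{-2\pi^2\sigma_b^2|n|^2}\big]_{ab},\qquad n\in\mathbb Z^2 .$$

A *uniform input* gives the same current $F^a(t)$ to all neurons of type $a$. It may depend on $N$ and $K$, but not on $J$. Trials start from a fixed uniform state.

Let $S_k$ count the spikes of neuron $k$ during a trial, and put $y_k(t)=\int^t e^{-(t-u)}dS_k(u)$. As in [1], divide the grid into $M$ equal squares. The local rate $f_A(t)$ is the average of $y_k(t)$ over the excitatory neurons in square $A$. The *pattern* $f^\circ$ is the vector of local rates minus their spatial mean.

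For any readout $f$ of the spike trains, define
$$\mathrm{SNR}(f)=\frac{\operatorname{Var}\mathbb E[f\mid J]}{\mathbb E\operatorname{Var}(f\mid J)} .$$
For vectors and time series, variances are summed over components and integrated over time. Two trials with the same wiring have correlation $\mathrm{SNR}/(1+\mathrm{SNR})$.

We first bound this ratio under either of two kinds of private noise. Let $J_*\le1$ be the largest synaptic strength.

**(E) Escape noise.** Neuron $j$ fires with an intensity $\lambda_j\in[r_0,r_1]$, $r_0>0$, that depends on $J$ only through row $j$. With all spike trains held fixed, adding or deleting the synapse from $k$ changes $\lambda_j(t)$ by at most $C_0J_*y_k(t-)$. This includes the neurons and instantaneous synapses of [1] if the hard threshold is replaced by a Lipschitz intensity with values in $[r_0,r_1]$. In this case we set $\nu=1$.

**(W) White noise.** The neurons are leaky integrate-and-fire (LIF) neurons,
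$$dV_j=\Big(-V_j+F+\sum_kJ_{jk}\,\psi*dS_k\Big)dt+\nu\,dB_j,$$
with independent Brownian motions $B_j$, threshold 1, reset 0 and synaptic kernel $0\le\psi(t)\le C_0e^{-t}$. The threshold is inactive for a fixed refractory time after each spike.

**Theorem 1.** *Consider any network of type (E) or (W) with independent synapses and mean in-degrees at most $2K$. Let the input be bounded, and let it and the initial state be fixed independently of $J$. Then every square-integrable function $f$ of the spike trains in a trial of length $T\ge1$ satisfies*
$$\mathrm{SNR}(f)\le 2K\big(e^{CJ_*^2T/\nu^2}-1\big),$$
*where $C$ depends only on $C_0$, $r_0$, $r_1$ and the refractory time. In particular, for weights $w_{ab}/K$ and $T\le\nu^2K^2$,*
$$\mathrm{SNR}(f)\le C'\,T/(\nu^2K).\tag{1}$$

The bound contains neither $N$ nor any growth rate, so instability and chaos cannot improve on it. All proofs are in the Supplementary Notes.

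Trained readouts depend on $J$ and need a separate statement. Fix orthonormal targets $h_1,\dots,h_q$ on the last $T_0$ time units of the trial, and a weight bound $R\ge1$. The error after optimal training is
$$\mathcal E=\frac1q\sum_{l=1}^q\mathbb E\,\min_{|c|\le R}\mathbb E\Big[\big\|\textstyle\sum_Ac_Af_A-h_l\big\|_{L^2}^2\,\Big|\,J\Big].$$

**Corollary 1.** *For the spatial network, under the conditions of Eq. (1), every uniform input gives*
$$\mathcal E\ge1-1/q-CR^2M\sqrt{T/(\nu^2K)}.$$

With $M$ and $R$ fixed and $T\ll\nu^2K$, the network therefore cannot produce even two orthogonal targets. This proves a version of the conjecture in [1] for short trials.

We next show that the conclusion fails for longer trials. From now on, $N\to\infty$ with
$$N^\delta\le K=o(N)\quad\text{for some fixed }\delta>0.\tag{2}$$
Consider Poisson neurons with intensity $\phi(F^a+(Jy)_j)$, where $\phi$ clips its argument to $[r_0,r_1]$ and $0<r_0<r_1$. They are of type (E), and their mean-field equation is
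$$\partial_t\Psi=-\Psi+\phi(F+W*\Psi).\tag{3}$$
We assume a Turing–Hopf instability:

**(TH)** Among the eigenvalues of all the matrices $\widetilde W(n)$, those of largest real part are $\kappa=\alpha+i\omega$ and $\bar\kappa$, with $\alpha>1$ and $\omega>0$. They do not occur at $n=0$.

For example, take the widths $\sigma_e=0.05$ and $\sigma_i=0.1$ of [1], with $w_{ee}=-w_{ii}=8$. The trace is $8(u-u^4)$, where $u=e^{-\pi^2|n|^2/200}$. Its maximum, about $3.78$, occurs only at $|n|^2=9$. If $|w_{ei}w_{ie}|$ is large, all determinants are positive and every mode with trace above 1 has nonreal eigenvalues, so (TH) holds.

Let $\mathcal C$ be the finite-dimensional space of real fields built from the modes at which $\kappa$ occurs. With $\tau=2\pi/\omega$, the operator $e^{\tau W}$ acts on $\mathcal C$ as the scalar $e^{\alpha\tau}$. Choose $1<\beta'<\beta<\alpha$ so that all other eigenvalues have real part below $\beta'$.

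Our input switches the recurrent gain on ($\chi=1$) and off ($\chi=0$). Put $r_*=(r_0+r_1)/2$ and $d=(r_1-r_0)/2$. Let $\rho=r_*$ when on and $\rho=r_0-d$ when off, and set
$$F^a=\rho-(w_{ae}+w_{ai})\bar y,\qquad \bar y'=-\bar y+\phi(\rho),$$
starting from $\bar y=0$. Each cycle begins with an on-pulse of length $\tau$. Given $s\ge1$, put
$$\eta=(NK)^{-1/2},\qquad n_1=\lceil sK\rceil,\qquad g_*=1/(n_1\eta).$$
The *priming input* has two stages and ends at $t=0$.

1. Apply $n_1$ cycles of length $\alpha\tau$. Each has gain exactly one on $\mathcal C$, so the wiring bias adds coherently while the noise adds diffusively.
2. Apply $O(\log N)$ cycles of length $\beta\tau$, each with gain $\gamma=e^{(\alpha-\beta)\tau}>1$. Choose their number, and a pause shorter than $\log\gamma$ before them, so that the total gain is $g_*$.

To describe the response, continue the second stage periodically to $t=-\infty$, with periodic $\bar y$. For $X\in\mathcal C$, the field $\bar y(t)+\exp(-t-W\int_t^0\chi)X$ solves Eq. (3) exactly for all sufficiently negative $t$. Let $\Psi(X)$ be its forward continuation under Eq. (3), and let $\Psi_A(t;X)$ be its excitatory average over square $A$.

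**Theorem 2.** *Assume (2) and (TH). Follow the priming input by any fixed, bounded, piecewise continuous uniform input on $[0,T_0]$, so that $T=(\alpha\tau s+o(1))K$. There is a field $Z_N\in\mathcal C$, determined by the in-degrees alone and converging in law to a nondegenerate Gaussian, such that*
$$\limsup_{N\to\infty}\ \mathbb E\sum_A\int_0^{T_0}|f_A(t)-\Psi_A(t;Z_N)|^2dt\le C/s .\tag{4}$$
*For large enough $M$ and $s$, the pattern on $[0,T_0]$ satisfies $\liminf\mathrm{SNR}(f^\circ)\ge cs$. The positive constants $c$ and $C$ do not depend on $s$.*

For this network and small fixed $\varepsilon$, a time of order $K/\varepsilon$ is thus necessary and sufficient for trial-to-trial correlation $1-\varepsilon$. The reliable pattern has amplitude of order one, although the mean-field solution from the same initial state stays uniform forever. It can take the place of the heterogeneous input weights of [1].

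**Corollary 2.** *For the network of Theorem 2, any finite orthonormal set of targets and any $\varepsilon>0$, there are constants $M$ and $R$ and a bounded uniform input of duration $O(K)$ with $\limsup\mathcal E\le\varepsilon$.*

Finally, Eq. (1) is also attained by neurons with a hard threshold, including its dependence on the noise.

**Theorem 3.** *Assume (2). Take a network of type (W) with $w_{ae}=-w_{ai}=w$ for both $a$, with $\sigma_i<\sigma_e$, and with*
$$\frac{\log N}{K}\ll\nu^2\ll\frac1{\log N}.$$
*Let $\psi$ be supported in $[0.2,0.4]$ with $\int e^t\psi\,dt=1$, let the refractory time be at most $0.4$, and let every neuron spike at the start of the trial. For large enough $M$ and $s$, there is a bounded uniform input of duration at most $Cs\nu^2K$ whose final pattern satisfies $\liminf\mathrm{SNR}(f^\circ)\ge cs$, with $c,C>0$ independent of $s$.*

## Discussion

Spatial Poisson networks converge to neural fields [2], and long-time behavior near stable bumps has been analyzed for deterministic connectivity [3]. Coppini, Luçon and Poquet [4] showed that a sufficiently dense random graph leaves no trace in the global fluctuations of interacting diffusions on bounded time intervals, if the initial data are independent of the graph. Theorem 1 bounds the influence of the graph on every readout up to times of order $K$, without stability. Theorems 2 and 3 show that this time scale is sharp.

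The proof of Theorem 1 combines the Efron–Stein inequality [5] with a fluctuation–response bound of Chapman–Robbins type [6]. Olsen [7] bounds disorder-induced fluctuations by a related information measure. Our bound is independent of $N$ because synapses onto different neurons perturb the likelihood in orthogonal directions.

Frozen disorder is known to pin bumps [8] and to shape the patterns of rate models [9]. Luçon and Poquet [10] proved that finite-size frequency disorder overcomes noise in the Kuramoto model at times of order $\sqrt N$. The idea of accumulating a weak bias near a bifurcation is due to Kondepudi and Nelson [11], and uniform flicker is known to create patterns in neural fields [12]. We use these ideas to extract a reliable response from the sampling disorder of the graph alone, in optimal time.

The results have limits. They require private noise, so they do not cover the deterministic model simulated in [1]. The constructions need precisely timed input. Theorem 2 uses a piecewise linear intensity, and the LIF neurons of Theorem 3 fire synchronously. For strong synapses, $J_*\sim K^{-1/2}$, Theorem 1 gives $\mathrm{SNR}=O(T)$ at fixed noise and $T\le K$. Whether asynchronous LIF networks attain that bound is open.

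## Supplementary Notes

Constants $c,C>0$ may change from line to line. We write $o_P$ and $O_P$ for bounds in probability, and "w.h.p." for "with probability tending to one."

### S.1 Proofs of Theorem 1 and Corollary 1

Let $P_J$ be the law of the spike trains in case (E). In case (W), let it be the law of the total input paths, noise included, which determine the spikes causally. By Girsanov's formula, $P_J$ has a positive density with respect to a fixed reference law. This density is a product over neurons, and its $j$th factor depends on $J$ only through row $j$.

Let $J^{jk}$ be $J$ with the synapse from $k$ to $j$ toggled, and put $L_{jk}=dP_{J^{jk}}/dP_J$. If $j\ne j'$, then $L_{jk}L_{j'k'}$ is the likelihood ratio for toggling both synapses, so it has mean one. Hence the spaces
$$\mathcal H_j=\operatorname{span}_k(L_{jk}-1)\subset L^2(P_J)$$
are mutually orthogonal.

Put $m(J)=\mathbb E[f\mid J]$, and let $f_j$ be the projection of $f-m(J)$ onto $\mathcal H_j$. If $\|L_{jk}-1\|^2\le b$ for all $J,j,k$, then
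$$|m(J^{jk})-m(J)|^2=\langle f_j,L_{jk}-1\rangle^2\le b\|f_j\|^2 .$$
The Efron–Stein inequality for independent Bernoulli variables, followed by Bessel's inequality, gives
$$\operatorname{Var}m\le\sum_{jk}p_{jk}(1-p_{jk})\,\mathbb E|m(J^{jk})-m(J)|^2\le2Kb\,\mathbb E\operatorname{Var}(f\mid J).$$
It remains to show that $L=L_{jk}$ has second moment at most $e^{CJ_*^2T/\nu^2}$.

In case (W), refractoriness bounds $y_k$, so toggling changes the drift by some $|u(t)|\le CJ_*$. We have $L^2=\tilde L\exp(\nu^{-2}\int u^2dt)$, where $\tilde L$ is the likelihood ratio for the drift change $2u$. The claim follows.

In case (E), let $\lambda$ and $\lambda'$ be the two intensities of neuron $j$. Then
$$L^2=\tilde L\exp\int(\lambda'-\lambda)^2/\lambda\,dt,$$
where $\tilde L$ is the likelihood ratio for the intensity $\lambda'^2/\lambda$. Under that law all intensities are at most $r_1^2/r_0$. The spike counts of neuron $k$ in successive unit intervals are therefore dominated by independent Poisson variables $n_l$ with that mean. On the $m$th interval,
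$$y_k\le5\sum_{l\le m}\pi_{m-l}n_l,\qquad \pi_l=(1-e^{-1})e^{-l}.$$

Let $\Phi(x)=x^2$ for $0\le x\le r_1$ and $\Phi(x)=2r_1x-r_1^2$ beyond. This function is convex and increasing, and $(\lambda'-\lambda)^2\le\Phi(C_0J_*y_k)$. By Jensen's inequality, the exponent above is at most $r_0^{-1}\sum_{l\le\lceil T\rceil}\Phi(5C_0J_*n_l)$. Since $\Phi(x)\le\min(x^2,2r_1x)$,
$$\mathbb E\,e^{\Phi(5C_0J_*n_l)/r_0}\le1+CJ_*^2\,\mathbb E[n_l^2e^{Cn_l}]\le1+CJ_*^2 .$$
Multiplying over $l$ proves Theorem 1. ∎

For Corollary 1, the error given $J$ is quadratic in $c$. Its random coefficients are the conditional means of $\int f_Af_{A'}$ and $\int f_Ah_l$. These integrals have bounded second moments, so by Eq. (1) each coefficient has variance at most $CT/(\nu^2K)$. Replacing the coefficients by their averages over $J$ therefore changes $\mathcal E$ by at most $CR^2M\sqrt{T/(\nu^2K)}$.

The averaged error is convex in $c$ and invariant under translations of the squares, so it has a constant minimizer. By Jensen's inequality, it is then at least the squared distance from $h_l$ to the line spanned by $\mathbb E\sum_Af_A$. These squared distances sum to at least $q-1$. ∎

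### S.2 The connectivity matrix

For vectors indexed by neurons, put $\langle u,v\rangle=N^{-1}\sum_j\bar u_jv_j$. We write $\|\cdot\|$ for the associated norm and $\|\cdot\|_\infty$ for the maximum norm, and likewise for operator norms. On the grid, $W$ denotes the Fourier multiplier $\widetilde W(n)$, $n\in(-\sqrt N/2,\sqrt N/2]^2$.

Put $\Delta=J-\mathbb EJ$ and $\xi=\Delta\mathbf 1$. The variables $\sqrt K\xi_j$ are independent and centered. They have bounded moments of all orders, and their variances tend to $w_{ae}^2+w_{ai}^2$. By the central limit theorem, the projection of $\xi/\eta$ onto any fixed finite symmetric set of modes converges to a nondegenerate Gaussian. Its moments are bounded.

Let $\Sigma$ consist of 0 and the eigenvalues of all the $\widetilde W(n)$.

**Lemma.** *Assume (2). Let $\kappa\in\Sigma\setminus\{0\}$ be a simple eigenvalue of each $\widetilde W(n)$ in which it occurs. Let $\Pi$ and $\Pi_0$ be the spectral projections of $J$ and $W$ for a small fixed disc around $\kappa$.*

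*(a) W.h.p., $\|J\|_\infty\le C$, $\|\Pi v\|_\infty\le C\|v\|$ for all $v$, and $\|(\zeta-J)^{-1}\|_\infty\le C$ on any fixed compact set disjoint from $\Sigma$. Also, $\|\Delta\|$ and $\|\xi\|_\infty$ are $o_P(1)$.*

*(b) $\|\Pi-\Pi_0\|=o_P(1)$, $\ \|(J-\kappa)\Pi\|=O_P(\eta)$, and $\|\Pi\xi-\Pi_0\xi\|=o_P(\eta)$.*

The proof adapts the resolvent expansion used for outliers of random matrices [13]. We use Bernstein's inequality in the following form [14]. A sum of independent centered $n\times n$ matrices with norms at most $b$ and variance parameter $v$ has norm above $x$ with probability at most $2n\exp(-x^2/(2v+2bx))$. With $n=1$, the same bound holds for the running maximum of a martingale with jumps at most $b$ and predictable variation at most $v$.

*Proof.* Bernstein's inequality gives, w.h.p.,
$$\|J\|_\infty,\ \|\Delta\|_\infty\le C,\qquad \|\Delta\|,\ \|\xi\|_\infty\le C\sqrt{\log N/K}\le N^{-\delta/3}.$$
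Thus $\|\Delta^m\|_\infty\le\min(C^m,\sqrt{2N}N^{-m\delta/3})$. For $\zeta$ bounded away from zero, $\mathcal R=(\zeta-\Delta)^{-1}=\sum_m\Delta^m\zeta^{-m-1}$ is therefore holomorphic and bounded in both norms, and $\|\mathcal R-1/\zeta\|=o_P(1)$.

For deterministic $u,v$ with entries bounded by one, and $m\ge1$, we claim that
$$\mathbb E|\langle u,\Delta^mv\rangle|^2\le C_mN^{-1}K^{-m}.\tag{5}$$
Expand the left side over pairs of directed walks of length $m$. A pair contributes only if every directed edge is used at least twice. It then has $e\le m$ distinct edges and contributes at most $CN^{-2}K^{-2m}(K/N)^e$. It has at most $e+1$ vertices. This is clear if the walks meet, and otherwise each walk repeats an edge and so contains a cycle. There are thus $O(N^{e+1})$ such pairs, which proves Eq. (5).

By Poisson summation, the discrete Fourier coefficients $\widehat G_b(n)$ are positive and have a bounded sum, and $\|\mathbb EJ-W\|\le Ce^{-cN}$. Let $D$ multiply mode $n$ by $(\max_b\widehat G_b(n))^{1/2}$. Then $D$ has bounded Hilbert–Schmidt norm, $\|Dv\|_\infty\le C\|v\|$, and $D\mathbf 1=\mathbf 1$. Moreover $\mathbb EJ=DHD$ for a bounded multiplier $H$ that commutes with $D$.

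Applying Eq. (5) to Fourier vectors gives $\|D\Delta^mD\|=O_P(N^{-1/2}K^{-m/2})$. Use this for finitely many $m$, and the bound on $\|\Delta\|$ for the rest of the series. Since $\xi=\Delta D\mathbf 1$, we obtain
$$D\mathcal RD=D^2/\zeta+O_P(\eta),\qquad D\mathcal R\xi=D\xi/\zeta+o_P(\eta),\qquad D\xi=O_P(\eta).\tag{6}$$

On compact sets disjoint from $\Sigma$, the resolvent of $W$ is bounded uniformly in $N$. Hence
$$\Theta:=(1-HD\mathcal RD)^{-1}=\zeta(\zeta-W)^{-1}+O_P(\eta).$$
The Woodbury identity gives
$$(\zeta-J)^{-1}=\mathcal R+\mathcal RD\Theta HD\mathcal R,\qquad \Pi=\frac1{2\pi i}\oint\mathcal RD\Theta HD\mathcal R\,d\zeta .$$
This proves (a).

Because $(\zeta-W)^{-1}$ has a simple pole at $\kappa$, inserting a factor $\zeta-\kappa$ leaves a holomorphic integrand plus $O_P(\eta)$. This bounds $(J-\kappa)\Pi$. Finally, the integrand is $\zeta^{-1}(\zeta-W)^{-1}W+o_P(1)$, and by Eq. (6) it maps $\xi$ to $\zeta^{-1}(\zeta-W)^{-1}W\xi+o_P(\eta)$. Taking residues proves the rest of (b). ∎

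### S.3 Proof of Theorem 2

Here $\Pi$ and $\Pi_0$ denote the sums of the projections for $\kappa$ and $\bar\kappa$, so $\Pi_0$ is the Fourier projection onto $\mathcal C$. Let $\mathcal M_j=S_j-\int\lambda_j\,dt$ be the spiking martingales of the actual network. Define $z$, starting from zero, by
$$dz=\big(-z+\chi\,(Jz+\bar y\xi)\big)dt+d\mathcal M .$$
The input to the neurons is $\rho+\bar y\xi+J(y-\bar y\mathbf 1)$, and $\phi(\rho+u)=\phi(\rho)+\chi u$ for $|u|\le d$. Therefore
$$y=\bar y\mathbf 1+z\quad\text{until }\|Jz+\bar y\xi\|_\infty\text{ first exceeds }d.\tag{7}$$
The propagator of the linear equation is $U(t,u)=\exp(u-t+J\int_u^t\chi)$, which commutes with $J$ and $\Pi$.

*Damped modes.* Part (a) of the Lemma and a contour integral give $\|e^{tJ}(1-\Pi)\|_\infty\le Ce^{\beta't}$ for $t\ge0$, w.h.p. Since $\int_u^t\chi\le(t-u)/\beta+\tau$, both $U(t,u)(1-\Pi)$ and its $u$-derivative have maximum norm at most $Ce^{-c(t-u)}$.

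Each component of $J\mathcal M$ has jumps at most $C/K$ and predictable variation at most $C/K$ per unit time. By Bernstein's inequality and a union bound, w.h.p. every component oscillates by at most $C\sqrt{\log N/K}$ on every unit interval of the trial. Integrating by parts on each interval and summing gives
$$\sup_{t\le0}\|J(1-\Pi)z(t)\|_\infty=o_P(1).\tag{8}$$

*Amplified modes.* Put $g(t)=\exp(t+\alpha\int_t^0\chi)$. This is at most $Cg_*$, and it equals $g_*$ at the start of each first-stage cycle. Because $T\eta\to0$, part (b) of the Lemma gives, uniformly during priming,
$$U(0,t)\Pi=\exp\Big(t+W\!\int_t^0\!\chi\Big)\Pi_0+o_P(1)g(t).$$
Likewise, $\|U(t,0)\Pi\|\le C/g(t)$ w.h.p. Consider
$$X(t):=U(0,t)\Pi z(t)=\int^tU(0,u)\Pi\,(\chi\bar y\xi\,du+d\mathcal M).$$

At time $v$ into a first-stage pulse, $\bar y$ converges geometrically over cycles to $r_*-c_1e^{-v}$, for a real constant $c_1$. The first stage therefore contributes the drift $Z_N+o_P(1)$, where
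$$Z_N=b(W)\Pi_0\xi/\eta,\qquad b(\zeta)=\int_0^\tau e^{v(1-\zeta)}(r_*-c_1e^{-v})\,dv .$$
We have
$$b(\kappa)=\frac{r_*(1-e^{(1-\alpha)\tau})}{\kappa-1}-\frac{c_1(1-e^{-\alpha\tau})}{\kappa}\ne0,$$
because $\kappa/(\kappa-1)$ is not real. Thus $Z_N$ has a nondegenerate Gaussian limit $Z$ and bounded moments. The drift from the second stage is $O_P(\log N/n_1)=o_P(1)$.

The $\mathcal M_j$ are orthogonal, with variation rates at most $r_1$, and $\Pi$ has bounded rank. Given a matrix $J$ satisfying the bounds above, the martingale part of $X(0)$ therefore has mean square at most
$$Cg_*^2T/N=CTK/n_1^2\le C/s.$$
Let $Y_N$ be its projection onto $\mathcal C$, and set $Y_N=0$ for the exceptional $J$. By Doob's inequality, $\sup_t\|X(t)\|=O_P(1)$. A fixed final time interval contributes $o_P(1)$ to $X$. Hence, for each fixed $t\le0$,
$$X(t)=Z_N+Y_N+o_P(1),\qquad \mathbb E[\|Y_N\|^2\mid J]\le C/s.\tag{9}$$

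*Leaving the linear range.* Fix $m$ and put $t_m=-m\beta\tau$. For $t\le t_m$, the Lemma gives $\|J\Pi z(t)\|_\infty\le C\gamma^{-m}\sup\|X\|$. Combine this with Eqs. (7) and (8). Outside an event whose probability tends to zero as $N\to\infty$ and then $m\to\infty$, both the network and $\Psi=\Psi(Z_N+Y_N)$ obey their linear equations up to $t_m$. On this event, Eq. (9) gives $\|Jy-W*\Psi\|=o_P(1)$ at time $t_m$.

The recurrent input $v=Jy$ satisfies
$$dv=(-v+J\phi(F+v))\,dt+d(J\mathcal M).$$
The field $W*\Psi$ is uniformly Lipschitz in space. On the grid it therefore satisfies the same equation without noise and with $\mathbb EJ$ in place of $J$, up to an error $o(1)$. This error also absorbs the convergence of $\bar y$ to its periodic limit. Since $\|\Delta\|$ and the increments of $J\mathcal M$ are $o_P(1)$, Gronwall's inequality gives $\|v-W*\Psi\|=o_P(1)$ on $[t_m,T_0]$.

For $t\ge0$, the rate $f_A(t)$ is the sum of $e^{t_m-t}f_A(t_m)$, the filtered average of $\phi(F+v)$ since $t_m$, and a noise term $O_P(N^{-1/2})$. Letting $N\to\infty$ and then $m\to\infty$ shows that
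$$f_A(t)-\Psi_A(t;Z_N+Y_N)\to0$$
in probability. The rates have bounded moments of all orders and $r_0\le\Psi\le r_1$. So the convergence also holds in mean square, integrated over $[0,T_0]$.

*Removing the noise.* If $\|X\|,\|X'\|\le a$, then $\Psi(X)$ and $\Psi(X')$ are linear up to a time $t_m$ with $\gamma^m\le C(1+a)$. Gronwall's inequality from that time gives
$$|\Psi(X)-\Psi(X')|\le C(1+a)^C\|X-X'\|\quad\text{on }[0,T_0].$$
Apply this when $\|Y_N\|\le1$, an event that fails with probability at most $C/s$. Since $Z_N$ is a function of $J$ with bounded moments, Eq. (9) yields Eq. (4).

By Eq. (4), the denominator of $\mathrm{SNR}(f^\circ)$ is asymptotically at most $C/s$. The square root of the numerator is asymptotically at least $(\operatorname{Var}\Psi^\circ(Z))^{1/2}-C/\sqrt s$. Now $\Psi^\circ(0)=0$. If $M$ is large enough to resolve a mode of $\mathcal C$, then $\Psi^\circ(X)\ne0$ for some small $X$, since $\Psi(X)=\bar y+X$ at $t=0$. Continuity and the full support of $Z$ give $\operatorname{Var}\Psi^\circ(Z)>0$. ∎

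### S.4 Proof of Corollary 2

Choose distinct times $u_1,\dots,u_p\in[0,T_0)$ so that each target is within squared distance $\varepsilon$ of the span of the functions $e^{-t}1_{t>u_l}$.

The proof of Theorem 2 is unchanged if $g_*$ is multiplied by a fixed $\theta>0$, which replaces $Z$ by $\theta Z$. The excitatory component $Q$ of $\theta WZ$ is almost surely a nonzero trigonometric polynomial with mean zero. Choose $\theta$ small, and then choose small levels $0<\ell_1<\dots<\ell_p$. With probability at least $1-\varepsilon$,
$$\Psi(x,0)=\bar y(0)+\theta Z(x),\qquad \min Q<0<\ell_p<\max Q<r_1-r_0 .$$

After $t=0$, apply an input negative enough to hold all intensities in Eq. (3) at $r_0$. The recurrent input to excitatory neurons is then $\mu(t)+e^{-t}Q(x)$, where $\mu$ is deterministic. Now modify the input on each interval $[u_l,u_l+\vartheta]$ by setting
$$F^e=r_0-\mu(t)-e^{-t}\ell_l.$$
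These probes change $\Psi$ by $O(\vartheta)$. During probe $l$, the excitatory intensity is therefore $r_0+e^{-t}(Q-\ell_l)_+ +O(\vartheta)$, and so
$$\Psi^e(x,t)=r_0+e^{-t}\Big[\Psi^e(x,0)-r_0+\sum_l(Q(x)-\ell_l)_+\min\big(\vartheta,(t-u_l)_+\big)\Big]+O(\vartheta^2).$$

The functions $(Q-\ell_l)_+$ are linearly independent modulo real-analytic functions. Indeed, an analytic combination of them vanishes on the open set $\{Q<0\}$, and hence everywhere. Its coefficients then vanish one at a time as $Q$ passes the levels.

There are consequently bounded spatial weights that annihilate $1$, $Z^e$ and all but the $l$th of these functions, and that pair to one with the $l$th. Dividing these weights by $\vartheta$ gives an output that tends to $e^{-t}1_{t>u_l}$ in $L^2$ as $\vartheta\to0$.

The optimal error is always at most 1. By dominated convergence, we can choose $\vartheta$, and then $M$ and $R$, so that weights constant on squares give expected error at most $3\varepsilon$ for $\Psi(\theta Z)$. This optimal error is bounded and continuous in $Z$. Eq. (4) then gives $\limsup\mathcal E\le6\varepsilon+CR^2/s$. Take $s$ large and rescale $\varepsilon$. ∎

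### S.5 Proof of Theorem 3

The dynamics will be linear in exponentiated spike times, a device also used in [15]. Choose volley times $t_l$ with bounded gaps $P_l=t_{l+1}-t_l>\log2$. Set $F=2$ in the windows $|t-t_l|\le0.1$. Between windows, use the constant input for which an isolated noiseless neuron that fires at $t_l$ next fires at $t_{l+1}$. This reference neuron stays below $0.9$ between windows. In the next window, its potential without reset is $2-e^{t_{l+1}-t}$.

*An exact recursion.* Suppose each neuron fires once in window $l$, at time $s_j^l$, and put $x_j^l=e^{s_j^l-t_l}-1$. All the resulting synaptic currents arrive between windows, and $J\mathbf 1=\xi$. In the next window, until neuron $j$ fires,
$$V_j(t)=2-e^{t_{l+1}-t}+e^{t_l-t}\Big[-2x_j^l+(Jx^l)_j+\xi_j+\nu\int_{s_j^l}^te^{u-t_l}dB_j\Big].$$
Setting $V_j=1$ gives
$$x^{l+1}=e^{-P_l}\big[(2-J)x^l-\xi-\nu m^l\big],\qquad m_j^l=\int_{s_j^l}^{s_j^{l+1}}e^{u-t_l}dB_j .\tag{10}$$

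To define $m^l$ for all $l$, use an auxiliary network in which each neuron fires exactly once per window. It fires at the first time in the window when $V_j\ge1$, or else at the window's end. Condition on $J$ and on each Brownian path up to that neuron's own $l$th spike. By the strong Markov property and induction on $l$, the $m_j^l$ are then independent, centered and uniformly sub-Gaussian. Define $x^l$ by Eq. (10), with $x^0=0$.

W.h.p., all the stochastic integrals above are $O(\sqrt{\log N})$, uniformly in their upper limits, and $\nu\sqrt{\log N}\to0$. While $\|x^l\|_\infty$ stays below a small constant, every potential therefore stays below threshold between windows and crosses it exactly once in the next window. Until this condition fails, the actual network, the auxiliary network and Eq. (10) agree.

*The two stages.* The nonzero points of $\Sigma$ are
$$w\big(e^{-2\pi^2\sigma_e^2|n|^2}-e^{-2\pi^2\sigma_i^2|n|^2}\big)<0,\qquad n\ne0,$$
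with eigenvector $(1,1)$. Let $\kappa$ be the most negative, and choose $\kappa'>\kappa$ below all other points of $\Sigma$.

First apply $n_1=\lceil s\nu^2K\rceil$ cycles with $e^P=2-\kappa$. Then apply $O(\log N)=o(n_1)$ equal cycles with $e^P$ tending to a point of $(2-\kappa',2-\kappa)$. Choose their number and length so that the total gain is $\theta/(n_1\eta)$, where $\theta=s^{-1/2}$.

The Lemma gives $\|(2-J)^l(1-\Pi)\|_\infty\le C(2-\kappa')^l$ w.h.p. Summing a geometric series in Eq. (10) shows that $\max_l\|(1-\Pi)x^l\|_\infty=o_P(1)$.

Since $n_1\eta\to0$, part (b) of the Lemma shows that the last volley satisfies
$$x=\theta(Z_N+Y_N)+o_P(1),\qquad Z_N=-\frac{\Pi_0\xi}{(2-\kappa)\eta}.$$
Here $Y_N$, again set to zero for exceptional $J$, is the final value of a martingale in a space of bounded dimension. It has $O(n_1)$ conditionally sub-Gaussian increments, each with variance proxy at most $C\nu^2/(Nn_1^2\eta^2)$. Its running maximum therefore has second moment at most $C/s$ and fourth moment at most $C/s^2$. By Markov's inequality and $\|\Pi v\|_\infty\le C\|v\|$, the smallness condition fails with probability at most $C\theta^4+o(1)$.

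*The readout.* When the condition holds, $y_k(t)=\sum_le^{t_l-t}(1+x_k^l)$ at the end of the last window. Any fixed number of final volleys are, up to $o_P(1)$, positive deterministic multiples of the last one. Hence
$$f^\circ=c_2\theta\,(Z_N+Y_N)^\circ+o_P(1),$$
where $c_2>0$ and $^\circ$ denotes centered excitatory averages over the squares.

Refractoriness bounds $f$ on the failure event, so
$$\limsup\mathbb E|f^\circ-c_2\theta Z_N^\circ|^2\le C(\theta^2/s+\theta^4)\le C\theta^2/s .$$
The vector $Z_N^\circ$ is a function of $J$, and its limiting variance is positive for large $M$. Therefore $\liminf\mathrm{SNR}(f^\circ)\ge cs$ for large $s$. ∎

## References

[1] R. Pyle and R. Rosenbaum, Phys. Rev. Lett. **118**, 018103 (2017); arXiv:1611.01557.

[2] J. Chevallier, A. Duarte, E. Löcherbach and G. Ost, Stoch. Proc. Appl. **129**, 1 (2019).

[3] Z. Agathe-Nerine, arXiv:2307.05982.

[4] F. Coppini, E. Luçon and C. Poquet, arXiv:2206.06655.

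[5] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).

[6] D. G. Chapman and H. Robbins, Ann. Math. Statist. **22**, 581 (1951); A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[7] K. S. Olsen, arXiv:2603.01852.

[8] A. Renart, P. Song and X.-J. Wang, Neuron **38**, 473 (2003); Z. P. Kilpatrick and B. Ermentrout, SIAM J. Appl. Dyn. Syst. **12**, 61 (2013).

[9] G. B. Smith, B. Hein, D. E. Whitney, D. Fitzpatrick and M. Kaschube, Nat. Neurosci. **21**, 1600 (2018).

[10] E. Luçon and C. Poquet, arXiv:1505.00497.

[11] D. K. Kondepudi and G. W. Nelson, Nature **314**, 438 (1985).

[12] M. Rule, M. Stoffregen and B. Ermentrout, PLoS Comput. Biol. **7**, e1002158 (2011).

[13] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).

[14] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012); S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[15] H. Mostafa, IEEE Trans. Neural Netw. Learn. Syst. **29**, 3227 (2018).
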